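# High-Dimensional Hettmansperger–Randles Tests without Sparsity, Moment or Dimension Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Feng and Zhang (2025) standardized elliptical observations by an estimated precision matrix and derived independent Gumbel and normal null limits for a max-type and a sum-type location statistic. Their theory requires a sparse precision matrix, conditions on the radial distribution, and $\log p=o(n^{1/5})$. We construct modified statistics that have the same joint null limit without any of these requirements. The limit holds for every radial distribution, every scatter matrix with bounded condition number, and every way in which $n$ and $p$ tend to infinity. The standardizing matrix is computed from the sample being tested and need not be consistent. Under additional conditions, we give a Bahadur representation and show that the local power can be made arbitrarily close to that obtained with known scatter.

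## 1 Introduction

Standardizing multivariate observations by their scatter matrix is a basic step in location testing. For heavy-tailed data of fixed dimension, it is carried out by the sign test of Randles (2000) and by the estimator of Hettmansperger and Randles (2002), abbreviated HR. When the dimension $p$ exceeds the sample size $n$, the scatter estimate must be regularized, and its error can change the null distribution of the test.

Many high-dimensional sign tests avoid this difficulty by using no standardization or only a diagonal one (Wang et al., 2015; Feng and Sun, 2016; Liu et al., 2024). For spherical directions, Paindaveine and Verdebout (2016) showed that the sum-type sign test needs no relation between $n$ and $p$. Precision-based max-type tests for light-tailed data were developed by Cai et al. (2014), and sum–max independence by Feng et al. (2024).

Yan et al. (2025) brought full scatter standardization to robust sum-type and max-type tests. Their Theorems 1, 3 and 4 state a Gumbel limit, a normal limit and asymptotic independence. Besides bounded eigenvalues, these results use bounded $L_1$ norms of the scatter and precision matrices, a sparsity rate for the latter, moment and sub-Gaussian conditions on the radius and its inverse, and $\log p=o(n^{1/5})$.

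Later work relaxes some of these conditions. Feng, Zhou and Wang (2026) and Zhao, Feng and Wang (2026) remove sparsity and allow finitely many spikes, but treat only quadratic statistics with $p\asymp n$. Zhao, Zhang and Feng (2026) obtain joint limits of power sums and a maximum. They use diagonal standardization, inverse radial moments, $n\lesssim p$ and $\sqrt p\log p=o(n)$.

Our main result, Theorem 1, gives the joint null limit with **bounded eigenvalues as the only assumption on the elliptical model, and no relation between $n$ and $p$**. It uses neither sample splitting nor resampling. To obtain it, we compute the scatter estimate from null-centered signs, write the statistics in score form, and correct the Gumbel centering. Some modification is necessary. The original sum-type statistic can diverge when $p\gg n^2$ even with known scatter (Proposition 1), and the usual centering of the studentized maximum is valid exactly when $\log p=o(n^{1/2})$ (Corollary 1).

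The proof replaces consistency of the scatter estimate by stability. A thresholded estimate concentrates around a deterministic matrix whether or not the population is sparse. We show that an average error bound suffices for the maximum, and that a resolvent bound controls the effect of using the data twice in the sum. Null-centering follows Randles (2000) and Zhao, Feng and Wang (2026). Thresholding follows Bickel and Levina (2008) and Rothman et al. (2009). The use of rotation invariance for data-dependent weights goes back to Läuter (1996).

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix. The operator norm, Frobenius norm and largest absolute column sum are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{L_1}$. For a random variable, $|X|_q=(\mathbb E|X|^q)^{1/q}$. An $n\times p$ matrix $H$ has rows $H_i^\top$ and columns $H_{\cdot j}$. Put $U(x)=x/\|x\|$ with $U(0)=0$, and $\Pi(x)=x/\max(1,\|x\|)$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $F(x)=\exp(-\pi^{-1/2}e^{-x/2})$. Constants $c,C>0$ do not depend on $n,p$. Limits are taken along any sequence with $\min(n,p)\to\infty$, and "w.h.p." means with probability tending to one.

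## 2 A thresholded HR estimator

Let
$$X_i=\mu+r_i\Sigma^{1/2}U_i,\qquad i=1,\dots,n,$$
be i.i.d., where $U_i$ is uniform on $\mathbb S^{p-1}$, $r_i>0$ is independent of $U_i$, and $\operatorname{tr}\Sigma=p$. Put $\Omega=\Sigma^{-1}$ and $\zeta_k=\mathbb E r_i^{-k}$.

The HR equations require the standardized signs to have mean zero and covariance $I_p/p$. We keep the location equation and replace the scatter iteration by one regularized step. Fix $a\in(0,1]$ and a threshold $\lambda>0$, and set
$$\tau(x)=\operatorname{sign}(x)(|x|-\lambda)_+,\qquad f(x)=a+(x^2+a^2)^{-1/4}.$$
On a symmetric matrix, $\tau$ acts on the entries and $f$ acts on the eigenvalues. The function $f$ is a regularized inverse square root with values in $[a,a+a^{-1/2}]$.

**Algorithm 1** (thresholded HR estimator)

1. Compute $\hat S=(p/n)\sum_iU(X_i)U(X_i)^\top$.
2. Set $\hat A=f\{\tau(\hat S)\}$.
3. Let $\hat\mu$ minimize $\sum_i\|\hat A(X_i-m)\|$ over $m$, and put $\hat\zeta_1=n^{-1}\sum_i\|\hat A(X_i-\hat\mu)\|^{-1}$.

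The matrix $\hat A$ plays the role of $\hat\Omega^{1/2}$. It is *even*: replacing any $X_i$ by $-X_i$ leaves it unchanged. Its population counterparts are
$$\Gamma=p\,\mathbb E\{U(X_1-\mu)U(X_1-\mu)^\top\},\quad A=f\{\tau(\Gamma)\},\quad A_*=c_0A,\quad \Lambda=A_*\Sigma A_*,$$
where $c_0>0$ is chosen so that $\operatorname{tr}\Lambda=p$.

## 3 High-dimensional one-sample location problem

We test $H_0:\mu=0$ against $H_1:\mu\ne0$. Define
$$\hat G_i=\sqrt p\,U(\hat AX_i),\quad \hat s_j^2=\frac{\max(1,\|\hat G_{\cdot j}\|^2)}n,\quad \hat c_j=\frac1{n\hat s_j}\sum_{i=1}^n\hat G_{ij},\quad \hat M=\max_j|\hat c_j|.$$
The statistics are
$$T_{MAX}=\ell(\hat M),\qquad \ell(t)=-(n-1)\log(1-t^2)+\log(nt^2/2)-2\log p,$$
and
$$T_{SUM}=\frac{\sum_{i<l}\hat G_i^\top\hat G_l}{\{\sum_{i<l}(\hat G_i^\top\hat G_l)^2\}^{1/2}}.$$
The function $\ell$ increases from $-\infty$ to $\infty$ on $[0,1]$.

**Assumption 1 (Assumption on $\Sigma$).** The eigenvalues of $\Sigma$ lie in $[\eta,\eta^{-1}]$ for a constant $\eta>0$.

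**Assumption 2 (Choice of $\lambda$).** The threshold is deterministic and $\lambda/\{(\log p/n)^{1/2}+\log p/n\}\to\infty$.

**Assumption 3 (Assumption on $r_i$).** $\sqrt p\,\zeta_1\ge c$ and $p^2\zeta_4\le C$.

Assumption 1 is part of Assumption 2 of Yan et al. (2025). Our Assumption 2 concerns only the tuning parameter and can be met for all $(n,p)$. When $\log p=o(n)$ it permits $\lambda\to0$. When $\log p\gtrsim n$ it removes all entries, and $\hat A$ is scalar w.h.p. Assumption 3 is used only for $\hat\mu$ and for power, not for Theorem 1.

The first lemma links the scores $\hat c_j$ to the location estimator.

**Lemma 1 (Bahadur representation).** Under $H_0$ and Assumptions 1 and 3,
$$\max_j\left|\sqrt{np}\,\hat\zeta_1(\hat A\hat\mu)_j/\hat s_j-\sqrt n\,\hat c_j\right|=O_p(n^{-1/2}+p^{-1/2}).$$

For an $n\times p$ matrix $G$ with i.i.d. $N(0,\Lambda)$ rows, put $\theta_0=n^{-1/2}(1,\dots,1)^\top$ and
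$$M_G=\max_j|\theta_0^\top U(G_{\cdot j})|,\qquad Q_G=\Big\{\tbinom n2\operatorname{tr}\Lambda^2\Big\}^{-1/2}\sum_{i<l}G_i^\top G_l .$$

**Lemma 2 (Gaussian approximation).** Under $H_0$ and Assumptions 1–2, such a matrix $G$ can be coupled with the sample so that
$$T_{MAX}=\ell(M_G)+o_p(1),\qquad T_{SUM}=Q_G+o_p(1).$$

This leads to the main result.

**Theorem 1.** Under $H_0$ and Assumptions 1–2, for any radial distributions and any sequence with $\min(n,p)\to\infty$,
$$\mathbb P(T_{MAX}\le x,\ T_{SUM}\le s)\to F(x)\Phi(s)\qquad\text{for all }x,s\in\mathbb R.$$

Thus $p_{MAX}=1-F(T_{MAX})$ and $p_{SUM}=\bar\Phi(T_{SUM})$ are asymptotically independent and uniform. Their Cauchy combination (Liu and Xie, 2020),
$$p_{CC}=\tfrac12-\pi^{-1}\arctan\{\tfrac12\cot(\pi p_{MAX})+\tfrac12\cot(\pi p_{SUM})\},$$
is therefore asymptotically uniform as well.

**Corollary 1.** Assume the conditions of Theorem 1.

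(i) If Assumption 3 holds and $\log p=o(n)$, Theorem 1 remains true with $\hat M$ replaced by $\max_j\sqrt p\,\hat\zeta_1|(\hat A\hat\mu)_j|/\hat s_j$.

(ii) If $n^{-1}\log^2p\to\kappa\in[0,\infty]$, then
$$\mathbb P(n\hat M^2-2\log p+\log\log p\le x)\to F(x+2\kappa).$$
Hence the usual centering gives the limit $F$ if and only if $\log p=o(n^{1/2})$.

The boundary in (ii) is known for independent Gaussian coordinates; see arXiv:2612.33613. Up to that boundary, the max-type result extends to other scatter estimators.

**Theorem 2.** Suppose $H_0$ and Assumption 1 hold and $\log p=O(n^{1/2})$. Compute $T_{MAX}$ from any even, invertible matrix statistic $\hat A$. If
$$n^{-1}\sum_i\|U(\hat AX_i)-U(A_0X_i)\|^2=o_p(1/\log p)$$
for a deterministic $A_0$ with singular values in $[c,C]$, then $T_{MAX}\xrightarrow{d}F$. In particular, this holds for $\hat A=\hat\Omega^{1/2}$ if $\hat\Omega$ is even and positive definite with $\|\hat\Omega-\Omega\|_{op}=o_p(\log^{-1/2}p)$.

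Yan et al. (2025) use the sum-type statistic $\sqrt{p/2}\,(n\hat\zeta_1^2\hat\mu^\top\hat\Omega\hat\mu-1)$. They observe a bias in large dimension and correct it by a bootstrap. The next result shows that no error bound on $\hat\Omega$ can justify a normal limit for the uncorrected statistic throughout $\log p=o(n^{1/5})$.

**Proposition 1.** Let $X_i\sim N(0,I_p)$ and $p/n^2\to\infty$. Compute $\hat\mu$ and $\hat\zeta_1$ with the true matrix $\hat A=I_p$. Then
$$\sqrt{p/2}\,(n\hat\zeta_1^2\|\hat\mu\|^2-1)=\{1+o_p(1)\}\sqrt{p/2}\,/n\xrightarrow{p}\infty.$$

Next we consider power. Put $b=\sqrt{np}\,\zeta_1A_*\mu$.

**Theorem 3.** Suppose Assumptions 1–3 hold, $\|\Sigma\|_{L_1}\le C$ and $\log p=o(n)$.

(i) If $n\|\mu\|^2=O(\log p)$ and $\max_jb_j^2/\Lambda_{jj}\ge(2+\epsilon)\log p$ for a fixed $\epsilon>0$, then $T_{MAX}\xrightarrow{p}\infty$.

(ii) If $n\|\mu\|^2=O(\sqrt p)$, $n\|\mu\|_\infty^2=O(\log p)$ and $\|\mu\|^2\log p=O(1)$, then
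$$T_{SUM}-\|b\|^2/(2\operatorname{tr}\Lambda^2)^{1/2}\xrightarrow{d}N(0,1).$$

(iii) If $\max_j\sum_k\min(|\Sigma_{jk}|,\lambda)\to0$, then $\|A_*-\Omega^{1/2}\|_{op}\le C_\eta a+o(1)$, where $C_\eta$ depends only on $\eta$.

The condition in (iii) holds if $\lambda^{1-q}\max_j\sum_k|\Sigma_{jk}|^q\to0$ for some $q\in[0,1)$. Under that condition, up to a factor $1+O(a)+o(1)$, the drift in (ii) equals $2^{-1/2}np^{1/2}\zeta_1^2\mu^\top\Omega\mu$. This is the known-scatter drift that appears in Theorem 3 of Yan et al. (2025). To the same accuracy, the threshold in (i) becomes $np\zeta_1^2\|\Omega^{1/2}\mu\|_\infty^2=2\log p$. The constant $a$ may be chosen arbitrarily small.

## 4 Conclusion

HR-type sum and max tests can be calibrated by independent normal and Gumbel laws over all well-conditioned elliptical models, in arbitrary dimension, with scatter estimated from the same sample. These results concern the statistics defined above, not the iterated banding algorithm of Yan et al. (2025). Our power results need more assumptions than the null theory, and they recover the known-scatter drift under sparsity of $\Sigma$ rather than of $\Omega$. We have not treated the local power of $T_{SUM}$ for $p\gg n^2$, diverging eigenvalues, or the finite-sample choice of $(a,\lambda)$.

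## 5 Appendix

Let $\chi_i^2$ be chi-squared variables with $p$ degrees of freedom, independent of each other and of the sample. Put
$$Z_i=\chi_i\Sigma^{1/2}U_i\sim N(0,\Sigma),\qquad V_i=\sqrt p\,U(Z_i),\qquad G_i=A_*Z_i,\qquad S=n^{-1}V^\top V.$$
Then $\mathbb ES=\Gamma$, and $\hat S=S$ under $H_0$. The eigenvalues of $\Lambda$ lie in $[c,C]$, and $\|\Gamma\|_{op}\le\eta^{-2}$.

Throughout, $\xi$ is an independent vector of i.i.d. random signs. By *sign symmetry* we mean that replacing each $U_i$ by $\xi_iU_i$ preserves the joint law. We often use
$$\|U(x)-U(y)\|\le2\|x-y\|/\|y\|.\tag{1}$$

Since $|v^\top V_i|\le\eta^{-1/2}\sqrt p\,|v^\top\Sigma^{1/2}U_i|$, the $V_i$ are symmetric and uniformly sub-Gaussian. Bernstein's inequality gives
$$\|S-\Gamma\|_\infty=O_p\{(\log p/n)^{1/2}+\log p/n\}=o_p(\lambda).\tag{2}$$
By the standard net argument (Vershynin, 2018, Section 4.4), an $n\times m$ matrix $Y$ with independent centered rows of sub-Gaussian norm at most $\sigma$ satisfies
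$$\big|\,\|Y\|_{op}\big|_4\le C\sigma(\sqrt n+\sqrt m).\tag{3}$$

Let $\nu(dy)=\sqrt2\,\pi^{-1}(y^2-a^2)^{-1/4}dy$ on $(a,\infty)$. The beta integral gives $f(x)=a+\int\operatorname{Im}(x-\mathrm iy)^{-1}\nu(dy)$, and $\int y^{-2}\nu(dy)<\infty$. For symmetric $B,B'$ and real $Y$, the resolvent identity yields
$$\|\{f(B')-f(B)\}Y\|_F\le\int y^{-1}\|(B'-B)(B-\mathrm iyI)^{-1}Y\|_F\,\nu(dy),\tag{4}$$
and also $\|f(B')-f(B)\|_{op}\le C\|B'-B\|_{op}$.

Put $N_j=\{k:|\Gamma_{jk}|>\lambda/2\}$ and $d=\max_j|N_j|$. Then $d\le\min(p,4\eta^{-4}\lambda^{-2})$. Treating $p\le\sqrt n$ and $p>\sqrt n$ separately, we obtain
$$d\log(np)/n\to0.\tag{5}$$
Choose $K=C\log^{1/2}(np)$ so that $\mathbb P(|V_{ij}|>K)\le(np)^{-2}$, and let $[x]_K$ be $x$ clipped to $[-K,K]$. Define
$$\check B_{jk}=\mathbb I(k\in N_j)\,\tau\Big(n^{-1}\sum_i[V_{ij}]_K[V_{ik}]_K\Big),\qquad \check A=f(\check B),\qquad R_y=(\check B-\mathrm iyI)^{-1},$$
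and put $\gamma_i=\sqrt p/\|\check AV_i\|\in[c,C]$ and $\check G_i=\gamma_i\check AV_i$. The matrix $\check B$ is even in each $V_i$. By (2), $\check B=\tau(S)$ w.h.p. Hence, under $H_0$, $\check A=\hat A$ and $\check G=\hat G$ w.h.p.

### 5.1 The lemmas to be used

We first collect three known inequalities.

**Lemma 3.** (i) (Pinelis, 1994.) If $\|v\|\le1$ and $u>0$, then $\mathbb P(v^\top\xi\ge u)\le(2e^3/9)\bar\Phi(u)$.

(ii) (Aida and Stroock, 1994.) If the law of $X$ satisfies a logarithmic Sobolev inequality with bounded constant, then
$$|g(X)-\mathbb Eg(X)|_q\le C\sqrt q\,\big|\,|\nabla g|(X)\big|_q$$
for Lipschitz $g$ and $q\ge2$. Here $|\nabla g|$ is the local Lipschitz constant, which we call the slope.

(iii) (Chen, Dafnis and Paouris, 2015, Theorem 1, applied to indicators.) Let $Y_1,\dots,Y_k$ be jointly Gaussian standard vectors in $\mathbb R^n$ with $\operatorname{Cov}(Y_j,Y_l)=\rho_{jl}I_n$, and let $q_j>0$. If $(\rho_{jl})\preceq\operatorname{diag}(q_j)$, then for Borel sets $D_j$,
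$$\mathbb P(Y_j\in D_j\text{ for all }j)\le\prod_j\mathbb P(Y_j\in D_j)^{1/q_j}.$$
If $(\rho_{jl})\succeq\operatorname{diag}(q_j)$, the reverse inequality holds.

Part (ii) applies to $V_i$. Indeed, $\sqrt p\,U_i$ has a bounded logarithmic Sobolev constant, and $V_i$ is its image under a $2\eta^{-1}$-Lipschitz map by (1).

Let $t_x=\ell^{-1}(x)$, and let $\Psi(t)=\mathbb P(|\theta_1|>t)$ for $\theta$ uniform on $\mathbb S^{n-1}$.

**Lemma 4.** Fix $x<x'$.

(i) $p\Psi(t_x)\to\pi^{-1/2}e^{-x/2}$, and eventually $nt_x^2\le3\log p$.

(ii) Eventually $t_{x'}-t_x\ge c\,p^{-3/n}(n\log p)^{-1/2}$.

(iii) If $\log p=o(n)$, then $nt_x^2=2\log p-\log\log p+x-\{2+o(1)\}n^{-1}\log^2p+o(1)$.

In the next two lemmas, $G$ has i.i.d. $N(0,\Lambda)$ rows for any $\Lambda$ with eigenvalues in $[c,C]$.

**Lemma 5.** $\mathbb P\{\ell(M_G)\le x,\ Q_G\le s\}\to F(x)\Phi(s)$.

For an $n\times p$ matrix $H$, write $M(H)=\max_j|\theta_0^\top\Pi(H_{\cdot j})|$. Thus $\hat M=M(\hat G)$.

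**Lemma 6.** Let $\log p=o(n)$ and $\|H-G\|_F^2=o_p(np/\log p)$. Suppose that either

(a) $\log p=O(\sqrt n)$ and $(OH,OG)\overset d=(H,G)$ for all diagonal sign matrices $O$, or

(b) $(OH,OG)\overset d=(H,G)$ for all orthogonal $O$.

Then $\ell\{M(H)\}=\ell(M_G)+o_p(1)$.

**Lemma 7.** Under Assumptions 1–2:

(i) $\mathbb E\|(\check A-A)A^mV_1\|^2\le Cpd/n$ for $m=0,1$.

(ii) $\max_{j,l}|(R_yV_l)_j|_4\le C/y$ for $y\ge a$. Moreover, there are random variables $\kappa_l$ with $\max_l|\kappa_l|_4\to0$ such that, if any one $V_i$ is moved by a vector $h$, the new matrix $\check A'$ satisfies $\|(\check A'-\check A)V_l\|\le\kappa_l\|h\|$.

(iii) $\mathbb E\|\check G_1-G_1\|^2=o(p/\log p)$, and $|\gamma_1-c_0|_q\to0$ for each fixed $q$.

(iv) $\mathbb E(\check G_1^\top\check G_2-G_1^\top G_2)^2=o(p)$, and $\operatorname{Var}\|\check AV_1\|\le Cn$.

### 5.2 Proof of main lemmas

#### 5.2.1 Proof of Lemma 4

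For fixed $L>0$, $\ell(\sqrt{L/n})\to-\infty$, so $nt_x^2\to\infty$. Hence, eventually,
$$-(n-1)\log(1-t_x^2)\le2\log p+x.\tag{6}$$
This gives $nt_x^2\le3\log p$ and $1-t_x^2\ge p^{-3/n}$.

We have $\Psi(t)=2c_n\int_t^1(1-u^2)^{(n-3)/2}du$ with $c_n\sim\sqrt{n/(2\pi)}$. The function $h(u)=u^{-1}(1-u^2)^{(n-1)/2}$ satisfies $-h'(u)=(n-2+u^{-2})(1-u^2)^{(n-3)/2}$. Therefore $\Psi(t_x)\sim2c_nh(t_x)/n$. The equation $\ell(t_x)=x$ says that $h(t_x)=\sqrt{n/2}\,e^{-x/2}/p$, which proves (i).

On $[t_x,t_{x'}]$ we have $\ell'(t)\le3nt/(1-t^2)\le Cp^{3/n}(n\log p)^{1/2}$, which proves (ii).

If $\log p=o(n)$, then $t_x\to0$ and
$$-(n-1)\log(1-t_x^2)=nt_x^2+\{\tfrac12+o(1)\}nt_x^4+o(1).$$
Substituting in $\ell(t_x)=x$ gives first $nt_x^2\sim2\log p$ and then (iii). ∎

#### 5.2.2 Proof of Lemma 5

The counting follows Cai et al. (2014), and the independence argument follows Feng et al. (2024). Lemma 3(iii) makes the bounds free of $n$.

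First, $(2/n)\sum_{i<l}G_i^\top G_l=\|n^{-1/2}\sum_iG_i\|^2-n^{-1}\sum_i\|G_i\|^2$. Both terms have mean $\operatorname{tr}\Lambda$. The first has variance $2\operatorname{tr}\Lambda^2$ and is asymptotically normal by Lyapunov's theorem. The second has variance $2\operatorname{tr}\Lambda^2/n$. So $Q_G\xrightarrow{d}N(0,1)$.

Let $E_j=\{|\theta_0^\top U(G_{\cdot j})|>t_x\}$ and $E_J=\bigcap_{j\in J}E_j$. Each $E_j$ has probability $\psi=\Psi(t_x)$, and $p\psi\to z:=\pi^{-1/2}e^{-x/2}$. The correlations $\rho_{jl}$ of $\Lambda$ satisfy $|\rho_{jl}|\le r<1$ for $j\ne l$, and $\sum_l\rho_{jl}^2\le C$. Join $j\ne l$ if $|\rho_{jl}|>\delta:=\log^{-2}p$. This graph has degree at most $C\log^4p$.

Fix $k$ and consider sets $J$ of size $k$. If $J$ has no edge, its correlation matrix lies between $(1-k\delta)I$ and $(1+k\delta)I$. Since $\delta\log\psi\to0$, Lemma 3(iii) gives $\mathbb P(E_J)\sim\psi^k$ uniformly.

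Otherwise $J$ has $m<k$ components, and there are $O(p^m\log^{4k}p)$ such sets. Keep two vertices of one nontrivial component and one vertex of each other component. Apply Lemma 3(iii) with $q_j=1+r+k\delta$ on the pair and $q_j=1+k\delta$ elsewhere. This gives $\mathbb P(E_J)\le Cp^{-(m-1)-2/(1+r)}$. Since $2/(1+r)>1$, these sets contribute $o(1)$ in total. Hence
$$\sum_{|J|=k}\mathbb P(E_J)\to z^k/k!.$$

Let $G^J$ be the residual of $G$ after population regression on the columns in $J$. It is independent of $E_J$. Its row covariance is $\Lambda-P$, where $0\preceq P\preceq\Lambda$ and $P$ has rank $k$. The variable $Q^J=\mathbb E(Q_G\mid G^J)$ is obtained by replacing $G_i$ with $G_i^J$ in the sum defining $Q_G$. Therefore
$$\mathbb E(Q_G-Q^J)^2=1-\operatorname{tr}(\Lambda-P)^2/\operatorname{tr}\Lambda^2\le Ck/p.$$
All moments of a Gaussian polynomial of degree two are comparable. So $\mathbb P(|Q_G-Q^J|>\epsilon)=O(p^{-k-1})$ for fixed $\epsilon>0$, uniformly in $J$. It follows that
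$$\mathbb P(Q_G\le s,E_J)\le\{\Phi(s+2\epsilon)+o(1)\}\mathbb P(E_J)+O(p^{-k-1}),$$
with the analogous lower bound. Summing over $J$ and letting $\epsilon\downarrow0$ gives $\sum_{|J|=k}\mathbb P(Q_G\le s,E_J)\to\Phi(s)z^k/k!$. Bonferroni's inequalities now yield $\mathbb P(Q_G\le s,M_G\le t_x)\to\Phi(s)e^{-z}$. ∎

#### 5.2.3 Proof of Lemma 6

We use the following criterion, which is checked on a finite grid of values of $x$. If $\ell(M')$ is tight and
$$\mathbb P(M>t_{x'},M'\le t_x)+\mathbb P(M'>t_{x'},M\le t_x)\to0\quad\text{for all }x<x',\tag{7}$$
then $\ell(M)-\ell(M')=o_p(1)$. By Lemma 5, $\ell(M_G)$ is tight.

Put $v_j=U(G_{\cdot j})$, $v_j'=\Pi(H_{\cdot j})$ and $\epsilon_j=(\|H_{\cdot j}-G_{\cdot j}\|+1)/\|G_{\cdot j}\|$. If $\epsilon_j\le1$, then $v_j'$ is a unit vector and $\|v_j'-v_j\|\le2\epsilon_j$. Since $\mathbb E\|G_{\cdot j}\|^{-2}\le C/n$, the Cauchy–Schwarz inequality gives
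$$\bar\epsilon:=p^{-1}\sum_j\epsilon_j=o_p(\log^{-1/2}p).$$
By invariance we may replace $\theta_0$ with an independent vector $\theta$. In case (a), $\theta=\xi/\sqrt n$. In case (b), $\theta$ is uniform on $\mathbb S^{n-1}$. We bound the probabilities in (7) conditionally on $(H,G)$, by a union bound over columns.

*Case (a).* Put $u=\sqrt n\,t_x$. By Lemma 4, $u^2\sim2\log p$, $p\bar\Phi(u)=O(1)$, and $\sqrt n\,t_{x'}\ge u+\beta/u$ for a fixed $\beta>0$.

Fix $L>0$. Let $v,v'$ be unit vectors with $\|v'-v\|^2\le\beta/\{(1+L)u^2\}$, and put $w=v'+L(v'-v)$. Then $\|w\|^2=1+(L+L^2)\|v'-v\|^2$, so $\|w\|\le1+L\beta/(2u^2)$. If $v'^\top\xi>u+\beta/u$ and $v^\top\xi\le u$, then $w^\top\xi>u+L\beta/u$. For large $p$, Lemma 3(i) bounds the probability of this event by
$$C\bar\Phi\{u+L\beta/(4u)\}\le Ce^{-L\beta/4}\bar\Phi(u).$$
The same bound holds with $v,v'$ exchanged or both negated.

The proportion of columns whose pair $(v_j,v_j')$ fails these conditions is at most $C_Lu\bar\epsilon=o_p(1)$. Each such column contributes at most $C\bar\Phi(u)$, again by Lemma 3(i). The total is at most $Ce^{-L\beta/4}+o_p(1)$. Letting $L\to\infty$ proves (7).

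*Case (b).* Let unit vectors $v,v'$ form an angle $\varphi$. The projection of $\theta$ on a plane containing them has a uniform angle, independent of its length. The length exceeds $t$ with probability $(1-t^2)^{(n-2)/2}$. Given the length, the event $v'^\top\theta>t\ge v^\top\theta$ is the difference of two equal arcs rotated by $\varphi$. Hence, as in Hotelling's (1939) tube formula,
$$\mathbb P(v'^\top\theta>t_x\ge v^\top\theta)\le\frac{\varphi}{2\pi}(1-t_x^2)^{(n-2)/2}\le C\|v'-v\|\frac{\sqrt{\log p}}p.$$
The last step uses $\ell(t_x)=x$ and $t_x\to0$. At most $p\bar\epsilon$ columns have $\epsilon_j>1$, and each contributes at most $2\Psi(t_x)\le C/p$. The total is at most $C\bar\epsilon\sqrt{\log p}=o_p(1)$. ∎

#### 5.2.4 Proof of Lemma 7

(i) Put $B=\tau(\Gamma)$ and $D=\check B-B$. Row $j$ of $D$ is supported on $N_j$. Since $\tau$ is 1-Lipschitz and the clipping bias is $O(1/n)$, we have $|D_{jk}|_4\le C/\sqrt n$.

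Let $Y=(B-\mathrm iyI)^{-1}A^mV^\top$, and let $Y_{N_j}$ consist of its rows in $N_j$. By (3), applied to real and imaginary parts, and by (5), $|\,\|Y_{N_j}\|_{op}|_4\le C\sqrt n/y$. The Cauchy–Schwarz inequality gives
$$\mathbb E\|DY\|_F^2\le\sum_j\mathbb E\big(\|D_j\|^2\|Y_{N_j}\|_{op}^2\big)\le Cpd/y^2.$$
By (4), $\mathbb E\|(\check A-A)A^mV^\top\|_F^2\le Cpd$. Exchangeability of the observations gives (i).

(ii) Moving one $V_i$ by $h$ changes $\check B_{jk}$ by at most $\mathbb I(k\in N_j)K(|h_j|+|h_k|)/n$. Hence, for every $z\in\mathbb C^p$,
$$\|(\check B'-\check B)z\|\le\beta_n\|z\|_\infty\|h\|,\qquad\beta_n=2Kd/n.\tag{8}$$
By (5), $\beta_n\sqrt{\log p}\to0$.

Take $z=R_yV_1$. It is odd in $V_1$, so it has mean zero given the other observations. Moving $V_1$ by $h$ changes $z$ by $R_y'h-R_y'(\check B'-\check B)z$. Each coordinate $z_j$ therefore has slope at most $y^{-1}(1+\beta_n\|z\|_\infty)$. Lemma 3(ii), applied conditionally, gives
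$$|z_j|_q\le C\sqrt q\,y^{-1}\big(1+\beta_n\big|\,\|z\|_\infty\big|_q\big).\tag{9}$$
For $q=\log p$ we have $|\,\|z\|_\infty|_q\le e\max_j|z_j|_q<\infty$. Since $y\ge a$ and $\beta_n\sqrt q\to0$, the last term of (9) can be absorbed on the left. Thus
$$\big|\,\|R_yV_1\|_\infty\big|_{\log p}\le C\sqrt{\log p}\,/y.$$
Using (9) again with $q=4$ proves the first claim. By (4) and (8), the second claim holds with $\kappa_l=\beta_n\int y^{-1}\|R_yV_l\|_\infty\,\nu(dy)$.

(iii) Since $U(AV_1)=U(G_1)$, inequality (1) gives
$$\|\check G_1-G_1\|\le C\|(\check A-A)V_1\|+\big|\,\|G_1\|-\sqrt p\,\big|.$$
The second moment is at most $C(pd/n+1)=o(p/\log p)$.

Write $G_i=\gamma_i^0AV_i$ with $\gamma_i^0=c_0\|Z_i\|/\sqrt p$. Then $|\gamma_1^0-c_0|_q\to0$. Together with (i) and $\|G_1\|/\sqrt p\xrightarrow{p}1$, this gives $\gamma_1-c_0\xrightarrow{p}0$. Boundedness of $\gamma_1$ gives convergence of all moments.

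(iv) The function $g=V_1^\top(\check A^2-A^2)V_2$ is odd in $V_1$. Writing $V_1^\top\check A^2V_2=(\check AV_1)^\top(\check AV_2)$ and using (ii), we see that its slope in $V_1$ is at most
$$\|(\check A^2-A^2)V_2\|+C\sqrt p\,(\kappa_1+\kappa_2).$$
Since $\check A^2-A^2=\check A(\check A-A)+(\check A-A)A$, part (i) and Lemma 3(ii) give $\mathbb Eg^2=o(p)$. Now
$$\check G_1^\top\check G_2-G_1^\top G_2=\gamma_1\gamma_2\,g+(\gamma_1\gamma_2-\gamma_1^0\gamma_2^0)V_1^\top A^2V_2,$$
and $|V_1^\top A^2V_2|_4\le C\sqrt p$. The first claim follows from (iii).

Finally, $\|\check AV_1\|$ has slope at most $C\,\mathbb I(i=1)+\kappa_1$ in $V_i$. The Efron–Stein inequality and Lemma 3(ii) give the variance bound. ∎

#### 5.2.5 Proof of Lemma 1

Put $x_i=\hat AX_i$, $\hat U_i=U(x_i)$, $\bar\zeta=n^{-1}\sum_i\|x_i\|^{-1}$, $v_i=(\bar\zeta\|x_i\|)^{-1}$ and $\epsilon_n=n^{-1/2}+p^{-1/2}$. The $v_i$ average to one. Since $\|x_i\|\asymp r_i$, Assumption 3 gives $\sum_iv_i^4=O_p(n)$. By (3), $\|\hat U\|_{op}=O_p(\sqrt n\,\epsilon_n)$. By sign symmetry, $\bar U=n^{-1}\sum_i\hat U_i$ satisfies $\mathbb E\|\bar U\|^2=1/n$.

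The vector $\hat\vartheta=\bar\zeta\hat A\hat\mu$ minimizes the convex function $L(\vartheta)=n^{-1}\sum_iv_i^{-1}\|\hat U_i-v_i\vartheta\|$. For a unit vector $u$ and $\|h\|\le1/2$,
$$\|u-h\|\ge1-u^\top h+\{\|h\|^2-(u^\top h)^2\}/3.$$
Also, uniformly over unit vectors $u$,
$$n^{-1}\sum_iv_i(\hat U_i^\top u)^2\le n^{-1}\|v\|\,\|\hat U\|_{op}=O_p(\epsilon_n).$$
Put $\rho=4\|\bar U\|+n^{-1/2}$, so that $\rho\max_iv_i=o_p(1)$. W.h.p., all $\vartheta$ with $\|\vartheta\|=\rho$ satisfy $L(\vartheta)-L(0)\ge-\rho\|\bar U\|+\rho^2/4>0$. Hence $\|\hat\vartheta\|=O_p(n^{-1/2})$.

The numbers $g_i=\|\hat U_i-v_i\hat\vartheta\|^{-1}$ are therefore $1+o_p(1)$ uniformly in $i$. The first-order condition reads
$$\hat\zeta_1\hat A\hat\mu=\Big(n^{-1}\sum_iv_ig_i\Big)\hat\vartheta=n^{-1}\hat U^\top g.\tag{10}$$
Let $H=n^{-1}\operatorname{diag}(v)\hat U\hat U^\top$. Then $\|H\|_F\le n^{-1}\|v\|\,\|\hat U\|_{op}=O_p(\epsilon_n)$, and sign symmetry gives $\|H\mathbf 1\|=O_p(\epsilon_n)$. Since $|g_i-1|\le C(v_i|\hat U_i^\top\hat\vartheta|+v_i^2\|\hat\vartheta\|^2)$, equation (10) yields
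$$\|g-\mathbf 1\|\le C\|Hg\|+O_p(n^{-1/2})\le O_p(\epsilon_n)(1+\|g-\mathbf 1\|).$$
So $\|g-\mathbf 1\|=O_p(\epsilon_n)$. By (10), the $j$th difference in the lemma equals $(g-\mathbf 1)^\top\Pi(\hat G_{\cdot j})$. Its absolute value is at most $\|g-\mathbf 1\|$. ∎

#### 5.2.6 Proof of Lemma 2

*The sum.* The differences $D_{il}=\check G_i^\top\check G_l-G_i^\top G_l$, $i<l$, are orthogonal by sign symmetry. By Lemma 7(iv), both $\sum_{i<l}D_{il}$ and $(\sum_{i<l}D_{il}^2)^{1/2}$ are $o_p(n\sqrt p)$. The U-statistic $\sum_{i<l}(G_i^\top G_l)^2/\{\binom n2\operatorname{tr}\Lambda^2\}$ has mean one and variance $O(1/n)$. Hence $T_{SUM}=Q_G+o_p(1)$.

*The maximum.* By Lemma 7(iii), $\|\hat G-G\|_F^2=o_p(np/\log p)$. Passing to subsequences, it suffices to treat three cases.

*Case 1: $\log p=O(\sqrt n)$.* Lemma 6(a) applies with $H=\hat G$.

*Case 2: $\sqrt n\le\log p=o(n)$.* We compare $\hat G$ with a rotation-invariant version. Put
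$$\tilde S=n^{-1}Z^\top Z,\qquad \tilde A=f\{\tau(\tilde S)\},\qquad \tilde G=c_1Z\tilde A,\qquad c_1=\sqrt p/\mathbb E\|\check AV_1\|\asymp1.$$
We have
$$\|\tilde S-S\|_\infty\le\max_i\big|\,\|Z_i\|^2/p-1\big|\max_jS_{jj}=O_p(\sqrt{n/p})=o_p(\lambda).$$
So w.h.p. row $j$ of $\tau(\tilde S)$ is supported on $N_j$ for every $j$, and $\|\tilde A-\check A\|_{op}=O_p(d\sqrt{n/p})$. Moreover,
$$\|\check G_i-\tilde G_i\|\le c_1\big|\,\|\check AV_i\|-\mathbb E\|\check AV_i\|\,\big|+C\big|\,\|Z_i\|-\sqrt p\,\big|+C\|\check A-\tilde A\|_{op}\|Z_i\|.$$
Lemma 7(iv) and $d\le n$ give $\|\hat G-\tilde G\|_F=O_p(n^2)$. Since $n\le\log^2p$, Lemma 6(b) applies with $H=\tilde G$.

It remains to verify (7) for $\hat M$ and $M(\tilde G)$. The set $J=\{j:\|\hat G_{\cdot j}-\tilde G_{\cdot j}\|>p^{-1/4}\}$ has size $O_p(n^4\sqrt p)$. Outside $J$, the two scores differ by at most $p^{-1/4}=o(t_{x'}-t_x)$, because $\Pi$ is 1-Lipschitz.

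The set $J$ is unchanged by sign flips. By sign symmetry, Lemma 3(i) and Lemma 4(iii), the conditional probability that a score indexed by $J$ exceeds $t_x$ in absolute value is at most
$$C|J|e^{-nt_x^2/2}=|J|\,p^{-1+o(1)}=o_p(1).$$
This proves (7).

*Case 3: $\log p\ge cn$.* Here $\lambda\to\infty$, so all $N_j$ are eventually empty. Thus $G=Z$, and $\hat G=V$ w.h.p. We have $V_{\cdot j}=\operatorname{diag}(\sqrt p/\|Z_i\|)Z_{\cdot j}$, and the diagonal matrix is within $O_p(\sqrt{n/p})$ of the identity. By (1) and Lemma 4(ii),
$$\max_j\|U(V_{\cdot j})-U(Z_{\cdot j})\|=o_p(t_{x'}-t_x).$$
W.h.p., $\Pi(V_{\cdot j})=U(V_{\cdot j})$ for all $j$ with $\|Z_{\cdot j}\|\ge2$. For the other columns, using $\Pi$ can only reduce the absolute score. The length and direction of $Z_{\cdot j}$ are independent, so
$$\sum_j\mathbb P\{\|Z_{\cdot j}\|<2,\ |\theta_0^\top U(Z_{\cdot j})|>t_x\}\le p\Psi(t_x)\max_j\mathbb P(\|Z_{\cdot j}\|<2)\to0.$$
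Hence (7) holds for $\hat M$ and $M_G$. ∎

### 5.3 Proof of main results

#### 5.3.1 Proof of Theorem 1 and Corollary 1

Theorem 1 follows from Lemmas 2 and 5.

For Corollary 1(i), Lemma 1 shows that the two maxima differ by $o_p\{(n\log p)^{-1/2}\}$. Lemma 4(ii) and (7) give the claim.

For (ii), recall that $\mathbb P(\hat M\le t_x)\to F(x)$. If $\log p=o(n)$, apply Lemma 4(iii). If $\log p\ge cn$, then (6) gives
$$nt_x^2\le n\big[1-\exp\{-(2\log p+x)/(n-1)\}\big]\le(2-c')\log p$$
for some $c'>0$. In that case $n\hat M^2-2\log p+\log\log p\xrightarrow{p}-\infty$. A subsequence argument completes the proof. ∎

#### 5.3.2 Proof of Theorem 2

Rescale $A_0$ so that $\operatorname{tr}(A_0\Sigma A_0^\top)=p$, and take $G_i=A_0Z_i$. Then
$$\|\hat G_i-G_i\|\le\sqrt p\,\|U(\hat AX_i)-U(A_0X_i)\|+\big|\,\|G_i\|-\sqrt p\,\big|.$$
So $\|\hat G-G\|_F^2=o_p(np/\log p)$, and Lemmas 5 and 6(a) apply. The last assertion follows from (1) and $\|\hat\Omega^{1/2}-\Omega^{1/2}\|_{op}\le\eta^{-1/2}\|\hat\Omega-\Omega\|_{op}$. ∎

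#### 5.3.3 Proof of Proposition 1

The proof of Lemma 1 applies with $\hat A=I_p$, and now $\max_i|v_i-1|=o_p(1)$. Put $D=\hat U\hat U^\top-I_n$. Second moments show that $\|D\|_F$, $\|D\mathbf 1\|$ and $\mathbf 1^\top D\mathbf 1$ are all $O_p(n/\sqrt p)=o_p(1)$. Since $\|g-\mathbf 1\|=o_p(1)$, both $\|Dg\|$ and $g^\top Dg$ are $o_p(1)$.

By (10), $n\hat U_i^\top\hat\vartheta=1+o_p(1)$ uniformly in $i$, and $n\|\hat\vartheta\|^2=1+o_p(1)$. Therefore, uniformly in $i$,
$$g_i^{-2}=1-2v_i\hat U_i^\top\hat\vartheta+v_i^2\|\hat\vartheta\|^2=1-\{1+o_p(1)\}/n.$$
Using (10) again gives $n\hat\zeta_1^2\|\hat\mu\|^2=n^{-1}(\|g\|^2+g^\top Dg)=1+\{1+o_p(1)\}/n$. ∎

#### 5.3.4 Proof of Theorem 3

*Step 1: the population matrix.* Put $\varrho=U_1^\top\Sigma U_1\ge\eta$. For a unit vector $v$, let $u=\Sigma^{1/2}v$, so that $v^\top\Gamma v=p\,\mathbb E\{(u^\top U_1)^2/\varrho\}$. We have $1/\varrho=2-\varrho+(\varrho-1)^2/\varrho$, $|\varrho-1|_4\le C/\sqrt p$, and
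$$p\,\mathbb E\{(u^\top U_1)^2\varrho\}=(p\|u\|^2+2u^\top\Sigma u)/(p+2).$$
These give $\|\Gamma-\Sigma\|_{op}\le C/p$, and hence $\|\Gamma-\Sigma\|_{L_1}\le C/\sqrt p$. Consequently,
$$\|\tau(\Gamma)-\Sigma\|_{op}\le\max_j\sum_k\min(|\Sigma_{jk}|,\lambda)+C/\sqrt p.$$
On $[\eta,\eta^{-1}]$, $f$ is bounded above and below by positive constants depending only on $\eta$, and $|f(x)-x^{-1/2}|\le C_\eta a$. Under the condition of (iii), both $\|A-\Omega^{1/2}\|_{op}$ and $|c_0-1|$ are therefore at most $C_\eta a+o(1)$. This proves (iii).

From now on we do not use that condition. Since $\|\Gamma\|_{L_1}\le C$, we have $d\le\min(p,C/\lambda)$. It follows that
$$d\sqrt{\log p/n}\to0,\qquad dK^2/\sqrt n=o(\sqrt{\log p}),\qquad\|\check A-A\|_{op}=o_p(1).\tag{11}$$
For the second relation, treat $p\le n^{1/4}$ and $p>n^{1/4}$ separately. For the third, use (2). In both (i) and (ii) we have $\|\mu\|\to0$, $n\|\mu\|^2=O(\sqrt p)$ and $n\|\mu\|_\infty^2=O(\log p)$.

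*Step 2: the effect of the shift on $\hat A$.* Put $w_i=\sqrt p/\|X_i-\mu\|\le C\sqrt p/r_i$. Then $U(X_i)=U(V_i+w_i\mu)$, and $w_i$ is even in $V_i$ given $r_i$. By Assumption 3, we may condition in this step on radii satisfying $n^{-1}\sum_ip/r_i^2\le L$, for an arbitrary fixed $L$. Then $\max_iw_i\|\mu\|\le\sqrt p/2$ eventually.

Taylor expansion of $x\mapsto px_jx_k/\|x\|^2$ gives $\hat S_{jk}-S_{jk}=n^{-1}\sum_i(\psi_{ijk}+\rho_{ijk})$, where
$$\psi_{ijk}=w_i\big(\mu_jV_{ik}+\mu_kV_{ij}-2V_{ij}V_{ik}\,\mu^\top V_i/p\big),$$
$$|\rho_{ijk}|\le Cw_i^2\big(|\mu_j|+|V_{ij}|\,\|\mu\|/\sqrt p\big)\big(|\mu_k|+|V_{ik}|\,\|\mu\|/\sqrt p\big).$$
The $\psi_{ijk}$ are independent and symmetric. With $m_j=|\mu_j|+\|\mu\|/\sqrt p$, we obtain
$$|\hat S_{jk}-S_{jk}|_4\le C\{(m_j+m_k)/\sqrt n+m_jm_k\}\le C\sqrt{\log p/n}\,(m_j+m_k).\tag{12}$$
Next apply sub-Gaussian maximal bounds to the first two terms of $\psi_{ijk}$, a sub-exponential maximal bound to the third, and $\|V\|_\infty\le K$ to the remainder. This gives
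$$\|\hat S-S\|_\infty=O_p\Big(\|\mu\|_\infty\sqrt{\frac{\log p}n}+\frac{\|\mu\|\log p}{\sqrt{np}}+\|\mu\|_\infty^2+\frac{K^2\|\mu\|^2}p\Big)=O_p\Big(\frac{K^2}n\Big)=o_p(\lambda).$$
So w.h.p. $\tau(\hat S)-\check B$ is bounded entrywise by $D_{jk}=\mathbb I(k\in N_j)|\hat S_{jk}-S_{jk}|$. By (11),
$$\sqrt n\,\|\hat A-\check A\|_{op}=o_p(\sqrt{\log p}).\tag{13}$$

On the same event, (4) gives $\|(\hat A-\check A)v\|\le\int y^{-1}\|D\,|R_yv|\,\|\,\nu(dy)$, with absolute values taken entrywise. Suppose a random vector $v$ satisfies $\max_k|(R_yv)_k|_4\le C/y$. By (12) and the Hölder and Minkowski inequalities, the integral then has $L^2$ norm at most $Cd\sqrt{\log p/n}\,\|m\|=o(\|\mu\|)$.

Lemma 7(ii) verifies this condition for $v=V_i$. Sign symmetry and Khintchine's inequality then verify it for $v=n^{-1/2}\sum_i\gamma_iV_i$.

*Step 3: expansion of the scores.* Put $\Delta_i=(\hat A-\check A)V_i+w_i\hat A\mu$. Then $\hat G_i=\sqrt p\,U(\check AV_i+\Delta_i)$. Step 2, (1) and (3) give
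$$\sum_i\|\Delta_i\|^2=O_p(n\|\mu\|^2),\quad\|\hat G-\check G\|_F=O_p(\sqrt n\,\|\mu\|),\quad\|\check G\|_{op}=O_p(\sqrt n+\sqrt p).\tag{14}$$
Taylor expansion of $U$ yields
$$\hat G_i=\check G_i+\gamma_i\Delta_i-p^{-1}\gamma_i\check G_i\check G_i^\top\Delta_i+O(\|\Delta_i\|^2/\sqrt p).$$
Sum over $i$ and divide by $\sqrt n$. By (14), the last two terms contribute a vector of norm $O_p\{(1+\sqrt{n/p})\|\mu\|\}=o_p(1)$.

Write $\hat W=n^{-1/2}\sum_i\hat G_i$, $W=n^{-1/2}\sum_i\check G_i$, $\bar w=n^{-1}\sum_i\gamma_iw_i$ and $\check b=\sqrt n\,\bar w\check A\mu$. Step 2 and (13) give
$$\|\hat W-W-\check b\|=o_p(1+\|\mu\|\sqrt{\log p}).\tag{15}$$
We have $\gamma_iw_i=(\sqrt p/r_i)\,\gamma_i/\|\Sigma^{1/2}U_i\|$. Lemma 7(iii) and Assumption 3 therefore give $\bar w=c_0\sqrt p\,\zeta_1+o_p(1)$. By (11), $\|\check b-b\|=o_p(\sqrt n\,\|\mu\|)$.

*Step 4: proof of (i).* Let $j$ maximize $b_j^2/\Lambda_{jj}$. The variable $\{(\check A-A)V_1\}_j$ is odd in $V_1$, with slope at most $\|\check A-A\|_{op}+\kappa_1$. It tends to zero in $L^2$ by Lemma 3(ii), (11) and bounded convergence. With Lemma 7(iii), this gives $\mathbb E(\check G_{1j}-G_{1j})^2\to0$.

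Hence $W_j=O_p(1)$ by sign symmetry, and $\hat s_j^2=\Lambda_{jj}+o_p(1)$ by (14). By (15),
$$\sqrt n\,\hat c_j=\hat W_j/\hat s_j=b_j/\Lambda_{jj}^{1/2}+o_p(\sqrt{\log p}).$$
So $n\hat M^2\ge(2+\epsilon/2)\log p$ w.h.p., and $T_{MAX}\xrightarrow{p}\infty$.

*Step 5: proof of (ii).* The vector $\check b$ is unchanged by sign flips. After symmetrization, $\check b^\top W$ has conditional variance
$$n^{-1}\|\check G\check b\|^2=O_p\{(n+p)\|\mu\|^2\}=o_p(p).$$
Since $\mathbb E\|W\|^2=p$, relation (15) gives $\|\hat W\|^2=\|W\|^2+\|b\|^2+o_p(\sqrt p)$.

The numerator of $T_{SUM}$ is $n(\|\hat W\|^2-p)/2$. By (14), $\|\hat G\hat G^\top-\check G\check G^\top\|_F=o_p(n\sqrt p)$. The proof of Lemma 2 then shows that the denominator is $\{\binom n2\operatorname{tr}\Lambda^2\}^{1/2}\{1+o_p(1)\}$, and that
$$T_{SUM}=Q_G+\|b\|^2/(2\operatorname{tr}\Lambda^2)^{1/2}+o_p(1).$$
Lemma 5 completes the proof. ∎
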